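# The Exact Price of Safety under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit algorithms that must keep their regret to a given comparator strategy below a budget $\epsilon$ while competing with every fixed strategy over $T$ rounds. For $\epsilon=1$ and a comparator whose smallest probability is $\delta$, Müller et al. (2025) obtained regret $\tilde O(\delta^{-1}\sqrt T)$, and Hu et al. (2026a) improved this to $\tilde O(\sqrt{T/\delta})$. We determine the optimal regret against adaptive opponents up to an absolute constant, for every comparator, budget, horizon and number of actions. We also find the leading constant: for a fixed full-support comparator and $\epsilon=1$, the optimal regret is $(\frac12+o(1))\sqrt{(\delta^{-1}-1)\,T\log T}$. For extensive-form games with $X$ information sets and depth $H$, we improve the known bound $\tilde O(\delta^{-1}\sqrt{XH^3T})$ to $O(\sqrt{\delta^{-1}XT\log T})$ for large $T$, and give a lower bound that is tight up to $\sqrt{\log T}$ on every tree.

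## 1 Introduction

Suppose Alice plays a zero-sum game of value zero against Bob for $T$ rounds and sees only the costs of her own moves. She has two classical options.

**1) Minimax play.** Repeating an equilibrium strategy protects her from any expected loss, but it may earn nothing from a weak opponent.

**2) Regret minimization.** A no-regret algorithm earns $\Theta(T)$ from an exploitable opponent, but it may lose order $\sqrt T$ to a strong one.

Müller et al. (2025) showed that she can combine the two. If her equilibrium strategy gives every action probability at least $\delta$, she can have regret at most $1$ to that strategy and $\tilde O(\delta^{-1}\sqrt T)$ to all others. Later work found the right power of $\delta$, up to logarithmic factors. In a fixed game, however, these factors are the entire growing overhead of safety over ordinary $\sqrt T$ regret. This leads to two questions.

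**Question 1.** *What is the smallest worst-case regret compatible with regret at most $\epsilon$ to a given comparator?*

**Question 2.** *How much must a safe algorithm concede to each individual strategy, and can one algorithm be optimal for all of them?*

**Contributions.**

- For normal-form games (NFGs), we answer Question 1 up to an absolute constant (Theorems 3.1 and 3.2). The comparator is arbitrary and need not have full support. The upper bound comes from a single run of mirror descent, without phases.
- We answer Question 2 asymptotically, including the constant (Theorem 3.3). For $\epsilon=1$, the price of competing with $\mu$ while staying safe for $\mu^c$ is $\frac12\sqrt{\chi^2(\mu\|\mu^c)\,T\log T}$. One algorithm attains it for all $\mu$ at once.
- For extensive-form games (EFGs), we identify a coefficient $\kappa\le X/\delta$ that determines the regret on every tree up to a factor $\sqrt{\log T}$ (Theorems 4.1 and 4.2). When costs are paid at the end of the game, we again find the leading constant (Theorem 4.3).

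For $\epsilon=1$ and large $T$, the bounds compare as follows.

| | Müller et al. (2025) | Hu et al. (2026a) | This paper |
|---|---|---|---|
| NFG, upper | $\tilde O(\delta^{-1}\sqrt T)$ | $\tilde O(\sqrt{T/\delta})$ | $(\frac12+o(1))\sqrt{(\delta^{-1}-1)T\log T}$ |
| NFG, lower | $\Omega(\sqrt{T/\delta})$ | $\Omega(\sqrt{T/\delta})$ | $(\frac12-o(1))\sqrt{(\delta^{-1}-1)T\log T}$ |
| EFG, upper | $\tilde O(\delta^{-1}\sqrt{XH^3T})$ | – | $O(\sqrt{\kappa T\log T})$ |
| EFG, lower | $\Omega(\sqrt{T/\delta})$ | – | $\Omega(\sqrt{\kappa T})$ |

Our lower bounds concern algorithms that are safe against an adaptive Bob; see Remark 2.1.

### 1.1 Related Work

Under *full information*, Even-Dar et al. (2008) obtained constant regret to a fixed mixture of experts, and showed that this is incompatible with $O(\sqrt T)$ regret to the best expert. The scale $\sqrt{T\log T}$ already appears in their work, and Kapralov and Panigrahy (2011) and Koolen (2013) studied the trade-off further. Zhang et al. (2022) found the optimal leading constant in the related unconstrained problem.

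Under *bandit feedback*, Lattimore (2015) studied the trade-off for deterministic comparators. Müller et al. (2025) treated full-support comparators by adapting the Phased Aggression scheme of Even-Dar et al. The closest result to ours is that of Hu et al. (2026a), whose phased algorithm has regret $\tilde O(\sqrt{\delta^{-1}T\log A})$ with $A$ actions and also handles delays. Hu et al. (2026b) extend phasing to semi-bandits and unknown horizons, with logarithmic regret to the comparator. They note that the lower bound of Even-Dar et al. does not determine the necessary overhead. We know of no earlier improvement for EFGs.

We borrow several techniques.

- Near the comparator, our regularizer resembles that of parameter-free mirror descent (Jacobsen and Cutkosky, 2022). Cancelling the stability term by a correction to the costs comes from that work and from Steinhardt and Liang (2014) and Chen et al. (2021). For large coordinates the regularizer resembles the log-barrier (Foster et al., 2016).
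- Our second algorithm uses multiplicative betting (Cesa-Bianchi et al., 2007; Orabona and Pál, 2016) and adds up several bettors (Cutkosky, 2019). It risks past winnings, as do Even-Dar et al. and Ganzfried and Sandholm (2015).
- Our NFG lower bounds use changes of measure in the tradition of Lai and Robbins (1985).
- For EFGs without a safety constraint, Fiegel et al. (2023) observed that a fixed number of actions per information set allows a better dependence on the depth.

## 2 Preliminaries

**Notation.** We write $\Delta_A$ for the simplex on $A\ge2$ actions, $e_a$ for its vertices, and $x_+=\max\{x,0\}$. The relative entropy between Bernoulli laws is $\mathrm{kl}$. Logarithms are natural. We abbreviate the comparator as $p:=\mu^c$.

**Safe Online Linear Minimization.** Alice knows a polytope $\mathcal P$, a comparator $p\in\mathcal P$, the horizon $T$ and a budget $\epsilon>0$. In round $t$ she selects $\mu^t\in\mathcal P$ as a function of her past observations. Bob selects a cost vector $c^t$. He may use the past and $\mu^t$, but not Alice's current random draw. The regret to a fixed $\mu\in\mathcal P$ is
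$$\mathcal R(\mu):=\mathbb E\sum_{t=1}^T\langle\mu^t-\mu,c^t\rangle .$$
An algorithm is *$\epsilon$-safe* if $\mathcal R(p)\le\epsilon$ against every Bob. If $p$ is a minimax strategy in a game of value zero, such an algorithm loses at most $\epsilon$ in expectation. Question 1 asks for
$$\mathcal R^\star:=\inf_{\epsilon\text{-safe algorithms}}\ \sup_{\text{Bob}}\ \max_{\mu\in\mathcal P}\mathcal R(\mu).$$

Further private randomness does not help Alice in our lower bounds. The opponents there use only her past observations and their own coins. Against them, replacing $\mu^t$ by its conditional mean given those observations preserves both the law of the observations and the regret.

**Remark 2.1.** Our upper bounds hold in particular for fixed cost sequences. Our lower bounds use safety against a Bob who reacts to Alice, as he can in a repeated game. We do not claim them for algorithms that need only be safe on fixed sequences.

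## 3 Normal-Form Games

Here $\mathcal P=\Delta_A$ and $c^t\in[0,1]^A$. Alice draws $a^t\sim\mu^t$ and observes only $c^t_{a^t}$. In a matrix game, $c^t$ is the column that Bob plays, rescaled to $[0,1]$.

The answer to Question 1 is expressed through the function
$$\Phi(R):=\frac TR\sum_{a=1}^A\exp\Big(-\frac{p_aR^2}{T}\Big).$$
Roughly, the $a$-th summand is the budget Alice must spend to have regret $R$ to action $a$. Testing that action costs $T/R$, and this cost is discounted exponentially by the information that $p$ already gathers about it.

The function $\Phi$ decreases strictly from $\infty$ to $0$. Let $R_\epsilon$ solve $\Phi(R_\epsilon)=\epsilon$, and put
$$\rho:=\min\big\{T,\ \max\{\sqrt{AT},\,R_\epsilon\}\big\}.$$

### 3.1 Upper Bound

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $A$, $T$, $\epsilon$ and $p\in\Delta_A$, some algorithm guarantees against every Bob*
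$$\mathcal R(p)\le\epsilon\qquad\text{and}\qquad\max_{\mu\in\Delta_A}\mathcal R(\mu)\le C\rho .$$
*If all $p_a\ge\delta>0$, then $R_\epsilon\le\sqrt{\delta^{-1}T\log(1+A^2\delta T/\epsilon^2)}$.*

**Our Algorithm.** We state the algorithm for a polytope $\mathcal P\subset[0,1]^d$, so that it also covers EFGs. It takes a center $q\in\mathcal P$ with positive coordinates, rates $\lambda_i\in(0,1]$ and offsets $\gamma_i>0$. The regularizer is $\sum_i\psi_i(\mu_i)$, where
$$\psi_i''(z)=\frac{4}{\lambda_i\,z\,(|z-q_i|+\gamma_i)} .$$
Let $D=\sum_iD_i$ be its Bregman divergence.

> **Algorithm 1: Mirror Descent around the Comparator**
>
> Set $\mu^1=q$. For $t=1,\dots,T$:
> 1. Play $\mu^t$. If coordinate $i$ is played, let $\hat c_i^t$ be its observed cost divided by $\mu_i^t$. Otherwise let $\hat c_i^t=0$.
> 2. Set $g_i^t=\big(1+\lambda_i\operatorname{sgn}(\mu_i^t-q_i)\big)\hat c_i^t$.
> 3. Set $\mu^{t+1}=\arg\min_{\mu\in\mathcal P}\ \langle\mu,g^t\rangle+D(\mu\|\mu^t)$.

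The factor $z$ in $\psi_i''$ absorbs the variance of importance weighting. The factor $|z-q_i|+\gamma_i$ makes the iterates move slowly near the center. Each update is a convex program with a separable objective.

**Regret Analysis.** The proofs are in Appendix A.1. The first lemma shows that the cost of one update is proportional to the current distance from the center, up to the offset.

**Lemma 3.1 (Stability).** *For all $i$, $t$ and $z\ge0$,*
$$g_i^t(\mu_i^t-z)-D_i(z\|\mu_i^t)\le\lambda_i\big(|\mu_i^t-q_i|+\gamma_i\big)\hat c_i^t .$$

The correction in Step 2 cancels the term $|\mu_i^t-q_i|$. What remains is proportional to the distance of the competitor from the center, plus a term linear in the offsets.

**Lemma 3.2 (Regret).** *Let $L_i=\log(2+2q_i/\gamma_i)$ and $C_i=\mathbb E\sum_tc_i^t$. For all $\mu\in\mathcal P$,*
$$\mathcal R(\mu)\le\sum_i|\mu_i-q_i|\Big(\frac{4L_i}{\lambda_iq_i}+\lambda_iC_i\Big)+\sum_i\lambda_i\gamma_iC_i .$$

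To obtain Theorem 3.1, we take $q$ close to $p$ and choose the offsets so that the last sum is at most $\Phi(R)$, with $R$ a multiple of $\rho$.

### 3.2 Lower Bound

Theorem 3.1 is optimal for each individual comparator.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for all $A$, $T$, $\epsilon$ and $p\in\Delta_A$, every $\epsilon$-safe algorithm has $\max_\mu\mathcal R(\mu)\ge c\rho$ against some Bob. If $k$ actions have $p_a\le\delta$, then $R_\epsilon\ge\sqrt{(3\delta)^{-1}T\log(1+k^2\delta T/\epsilon^2)}$.*

In the proof (Appendix A.2), Bob raises the cost of an action whenever Alice gives it more weight than $p$ does. Every deviation then spends budget, and none earns it back. Yet a low-regret algorithm must deviate whenever an action looks good by chance. We bound the probability of this from below for each action and add the resulting costs.

**Corollary 3.1.** *For all parameters, $\mathcal R^\star=\Theta(\rho)$. In particular, for $\epsilon=1$, $\delta\le1/A$ and $T\ge1/\delta$, the largest value of $\mathcal R^\star$ over comparators with all $p_a\ge\delta$ is*
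$$\Theta\Big(\min\big\{T,\ \sqrt{\delta^{-1}T\log(A\delta T)}\big\}\Big).$$

The second claim follows by taking $k=A-1$. At the other extreme, $p=e_1$ gives $\rho=\Theta(\min\{T,\sqrt{AT}+AT/\epsilon\})$, which is the trade-off of Lattimore (2015).

### 3.3 The Leading Constant

We turn to Question 2. Fix $p$ with $\delta=\min_ap_a>0$, and define
$$\sigma(\mu)^2:=\chi^2(\mu\|p)=\sum_a\frac{(\mu_a-p_a)^2}{p_a},\qquad \ell:=\log\frac{\sqrt T}{\epsilon}.$$
The budget may depend on $T$. We assume only that
$$\ell\to\infty\quad\text{and}\quad\ell=o(T)\qquad\text{as }T\to\infty. \tag{1}$$

**Theorem 3.3.** *Assume (1).*

*(i) For large $T$ there is an $\epsilon$-safe algorithm such that, against every Bob and for all $\mu\in\Delta_A$,*
$$\mathcal R(\mu)\le(\sigma(\mu)+o(1))\sqrt{T\ell/2}.$$

*(ii) For every $\epsilon$-safe algorithm and every $\mu\in\Delta_A$, there is a fixed cost sequence on which*
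$$\mathcal R(\mu)\ge(\sigma(\mu)-o(1))\sqrt{T\ell/2}.$$

*The $o(1)$ terms depend only on $p$, $T$ and $\epsilon$. Since $\max_\mu\sigma(\mu)^2=\delta^{-1}-1$, it follows that*
$$\mathcal R^\star=\big(\tfrac12+o(1)\big)\sqrt{(\delta^{-1}-1)\,T\log(T/\epsilon^2)} .$$

**Our Algorithm.** Almost all of the regret arises while Alice grows her budget from $\epsilon$ to nearly $\sqrt T$. During that time she stays so close to $p$ that the variance of her estimates is governed by $\chi^2$. Afterwards, Theorem 3.1 applies with a large budget and adds only a lower-order term.

> **Algorithm 2: Bet, then Descend**
>
> Let $B=\sqrt T/\ell$, $\eta=\sqrt{8\ell/T}$, $n=\lceil\ell\rceil$ and $G=\{\nu\in\Delta_A\setminus\{p\}:n\nu\in\mathbb Z^A\}$. For $\nu\in G$, set $d_\nu=(\nu-p)/\sigma(\nu)$ and $W_\nu^1=\epsilon/|G|$.
> 1. While $W^t:=\sum_\nu W_\nu^t<B$, play $\mu^t=p+\eta\sum_\nu W_\nu^td_\nu$ and update
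> $$y_\nu^t=\big(\tfrac12-c^t_{a^t}\big)\,d_\nu(a^t)/\mu^t_{a^t},\qquad W_\nu^{t+1}=(1+\eta y_\nu^t)W_\nu^t .$$
> 2. Once $W^t\ge B$, run the algorithm of Theorem 3.1 with budget $B$ for the remaining rounds.

The proof of Theorem 3.3 is in Appendix A.3. If only the worst-case regret matters, the $A$ vertices can replace the grid $G$.

## 4 Extensive-Form Games

We use the model of Kozuno et al. (2021) and Müller et al. (2025). The game has tree structure, perfect recall and $H$ steps. Alice has $X$ information sets (infosets), each with $A\ge2$ actions. Step costs are rescaled to $[0,1]$. In each round she observes the infosets, actions and costs along her own trajectory.

### 4.1 From EFGs to Online Linear Minimization

Let $I_h$ be the set of Alice's infoset–action pairs at step $h$. Each infoset at step $h+1$ has one parent in $I_h$. For $h<H$, each pair in $I_h$ has at least one child. Alice knows this tree.

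A policy is represented by the vector $\mu$ whose coordinate $\mu_i$ is the product of its action probabilities along the path to $i$. These vectors form the *treeplex* $\mathcal T$, a polytope whose vertices are the deterministic policies.

In round $t$, chance and Bob determine weights $r_i^t\ge0$ such that any $\mu\in\mathcal T$ visits $i$ with probability $r_i^t\mu_i$. Let $c_i^t$ be $r_i^t$ times the mean cost of a visit to $i$. Then $\langle\mu,c^t\rangle$ is the expected cost of $\mu$, and the estimator in Algorithm 1 is unbiased (Kozuno et al., 2021). Exactly one pair is visited at each step, so
$$\sum_{i\in I_h}\mu_ic_i^t\le\sum_{i\in I_h}\mu_ir_i^t=1\qquad(\mu\in\mathcal T). \tag{2}$$

Let $p\in\mathcal T$ have $\delta=\min_ip_i>0$. We measure how well $p$ covers the tree by
$$\kappa:=\max_{\mu\in\mathcal T}\sum_{i\in I_H}\frac{\mu_i}{p_i}\ \le\ \frac X\delta .$$

### 4.2 Upper Bound

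**Theorem 4.1.** *Let $L=\log(64+64\kappa T/\epsilon^2)$ and suppose $T\ge4\kappa L$. With suitable parameters, Algorithm 1 guarantees against every Bob*
$$\mathcal R(p)\le\epsilon\qquad\text{and}\qquad\max_{\mu\in\mathcal T}\mathcal R(\mu)\le33\sqrt{\kappa TL}\le33\sqrt{\delta^{-1}XTL}.$$

For smaller $T$, always playing $p$ has regret at most $HT\le2H\sqrt{\kappa TL}$.

The proof (Appendix B.1) applies Lemma 3.2 with one rate per step. The analogue of $\kappa$ at step $h$ at least doubles with each step. The contributions of the steps therefore form a geometric series, and no factor of $H$ appears.

### 4.3 Lower Bound

The dependence on $\kappa$ is necessary for every tree and comparator.

**Theorem 4.2.** *For every tree and every full-support $p\in\mathcal T$, there is a game with this tree in which every $\epsilon$-safe algorithm suffers, against some Bob,*
$$\max_{\mu\in\mathcal T}\mathcal R(\mu)\ge\frac18\min\Big\{\sqrt{\frac{\kappa T}{40}},\ \frac T5,\ \frac{T}{80\epsilon}\Big\}.$$

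For example, $\kappa=X/\delta$ if $H=1$ and each infoset has an action of probability $\delta$.

One cannot simply add lower bounds over infosets, because gains at one infoset can pay for exploration at another. In Appendix B.2, Bob prevents this by centering the costs at Alice's current posterior mean.

### 4.4 The Leading Constant

When costs are paid at the end of the game, as in poker, the size of the tree affects only lower-order terms.

**Theorem 4.3.** *Fix a tree and $p\in\mathcal T$ with $\delta=\min_ip_i>0$, and assume (1). Over games with this tree and with costs only at step $H$,*
$$\mathcal R^\star=\big(\tfrac12+o(1)\big)\sqrt{(\delta^{-1}-1)\,T\log(T/\epsilon^2)} .$$

The proof is in Appendix B.3.

## 5 Conclusion

For normal-form games, we determined the price of safety up to an absolute constant for all parameters, and exactly in the limit of many rounds. Two questions remain open. One is the exact rate when safety is required only on fixed cost sequences. The other is the factor $\sqrt L$ between Theorems 4.1 and 4.2 when the tree grows with $T$.

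## A Deferred Proofs for Normal-Form Games

### A.1 Upper Bound

Each $\psi_i$ is strictly convex and twice continuously differentiable on $(0,\infty)$. It extends continuously to $0$, where its derivative tends to $-\infty$. Since $\mathcal P$ contains the positive point $q$, all iterates of Algorithm 1 are well defined and positive. Also $0\le\mu_i^t\hat c_i^t\le1$ and $0\le g_i^t\le2\hat c_i^t$.

**Proof of Lemma 3.1.** We drop the indices. For $z\ge\mu$ the left side is nonpositive, so let $z=\mu-s$ with $0\le s\le\mu$. Put $w=|\mu-q|+\gamma$.

For $0\le r<s$ we have $\psi''(\mu-r)\ge4/(\lambda\mu(w+r))$. Hence
$$D(\mu-s\|\mu)=\int_0^s(s-r)\psi''(\mu-r)\,dr\ge\frac{4w}{\lambda\mu}f(s/w),$$
where $f(x)=(1+x)\log(1+x)-x$.

Let $\theta=\lambda\mu g/4\in[0,\frac12]$. Then $\sup_{x\ge0}(\theta x-f(x))=e^\theta-1-\theta\le\theta^2$. Therefore
$$gs-D(\mu-s\|\mu)\le\frac{4w}{\lambda\mu}\theta^2=\frac{\lambda w\mu g^2}{4}\le\lambda w\mu\hat c^2\le\lambda w\hat c .\qquad\square$$

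**Proof of Lemma 3.2.** First-order optimality in Step 3 gives
$$\langle\mu^t-\mu,g^t\rangle\le D(\mu\|\mu^t)-D(\mu\|\mu^{t+1})+\langle\mu^t-\mu^{t+1},g^t\rangle-D(\mu^{t+1}\|\mu^t).$$
Summing over $t$ and using Lemma 3.1,
$$\sum_t\langle\mu^t-\mu,g^t\rangle\le D(\mu\|q)+\sum_{t,i}\lambda_i\big(|\mu_i^t-q_i|+\gamma_i\big)\hat c_i^t .$$
By convexity of the absolute value,
$$\operatorname{sgn}(\mu_i^t-q_i)\,(\mu_i^t-\mu_i)\ge|\mu_i^t-q_i|-|\mu_i-q_i| .$$
We insert the definition of $g^t$ and use this inequality. The terms $|\mu_i^t-q_i|$ cancel, leaving
$$\sum_t\langle\mu^t-\mu,\hat c^t\rangle\le D(\mu\|q)+\sum_{t,i}\lambda_i\big(|\mu_i-q_i|+\gamma_i\big)\hat c_i^t .$$

The estimates are conditionally unbiased, so it remains to show that $D_i(z\|q_i)\le4L_i|z-q_i|/(\lambda_iq_i)$. We drop the index again. For $z\ge q$,
$$D(z\|q)\le(z-q)\int_q^\infty\psi''(y)\,dy\le\frac{4(z-q)}{\lambda}\Big(\int_q^{2q}\frac{dy}{q(y-q+\gamma)}+\int_{2q}^\infty\frac{dy}{y(y-q)}\Big)=\frac{4(z-q)L}{\lambda q}.$$
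For $z<q$, we use $(y-z)/y\le(q-z)/q$ for $y\in(z,q]$ and obtain
$$D(z\|q)=\int_z^q(y-z)\psi''(y)\,dy\le\frac{4(q-z)}{\lambda q}\int_0^q\frac{dy}{q-y+\gamma}\le\frac{4(q-z)L}{\lambda q}.\qquad\square$$

**Proof of Theorem 3.1.** Let $R=67\rho$. If $R\ge T$, Alice plays $p$ in every round and has regret at most $T\le R$.

Otherwise $\rho=\max\{\sqrt{AT},R_\epsilon\}$. She runs Algorithm 1 with
$$\lambda_a=\frac RT,\qquad\gamma_a=me^{-p_a/m},\qquad q_a=(1-\Gamma)p_a+\gamma_a,$$
where $m=T/R^2$ and $\Gamma=\sum_a\gamma_a$. Since $\Gamma\le Am\le\frac12$, the center $q$ is a positive point of $\Delta_A$. Moreover,
$$\|p-q\|_1\le2\Gamma,\qquad R\Gamma=\Phi(R)\le\Phi(\rho)/67\le\epsilon/67 .$$

Fix $a$ and put $y=p_a/m$. Then $q_a\ge\frac m2(y+e^{-y})\ge\frac m2\max\{1,y\}$. Also $q_a/\gamma_a\le1+ye^y$, so
$$L_a\le\log(4+2ye^y)\le\log4+2y\le4\max\{1,y\}.$$
Thus $4L_a/(\lambda_aq_a)\le32/(\lambda_am)=32R$. Since $\lambda_aC_a\le R$, Lemma 3.2 yields
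$$\mathcal R(\mu)\le33R\|\mu-q\|_1+R\Gamma .$$
For $\mu=p$ this is at most $67R\Gamma\le\epsilon$. For every $\mu$ it is at most $67R=67^2\rho$.

For the last claim, let $z=A^2\delta T/\epsilon^2$ and $x=\log(1+z)$. Since $x\ge z/(1+z)$, we have $xe^{2x}\ge z$. Hence $\Phi(\sqrt{Tx/\delta})\le A\sqrt{\delta T/x}\,e^{-x}\le\epsilon$. $\square$

### A.2 Lower Bound

We use one published bound. For $A\ge2$ and any $T$, every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{AT},T\}$ on some fixed cost sequence (Auer et al., 2002, Theorem 5.1).

**Proof of Theorem 3.2.** Let $M$ be the worst-case regret of an $\epsilon$-safe algorithm, and put $R=20M$. The cited bound gives $R\ge\min\{\sqrt{AT},T\}\ge\sqrt T$. If $R>T/4$, the first claim follows. Otherwise it suffices to prove that $1500R\ge R_\epsilon$. Set
$$\alpha=\frac RT\le\frac14,\qquad s=\frac1{24\alpha^2}\le\frac T{24},\qquad S_a^t=\sum_{j\le t}(\mu_a^j-p_a)_+,\qquad E_a=\{S_a^T\ge s\}.$$

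*Step 1: deviations spend budget.* Under the law $P$, Bob draws each $c_a^t$ from the Bernoulli law with mean $\frac12+\alpha\mathbf 1\{\mu_a^t>p_a\}$. Safety gives
$$\epsilon\ge\mathcal R(p)=\alpha\sum_a\mathbb E_PS_a^T\ge\alpha s\sum_aP(E_a). \tag{3}$$

*Step 2: low regret forces deviations.* Fix $a$ with $p_a\le\frac12$. Define $Q$ like $P$, except that action $a$ always has mean $\frac12-\alpha$. Under $Q$,
$$M\ge\mathcal R(e_a)\ge\alpha\,\mathbb E_Q\sum_t(1-\mu_a^t).$$
So the sum has mean at most $T/20$. By Markov's inequality, it is at most $T/4$ with probability at least $\frac12$. In that case $S_a^T\ge3T/4-p_aT\ge s$. Hence $Q(E_a)\ge\frac12$.

*Step 3: change of measure.* Let $\tau$ be the first $t$ with $S_a^t\ge s$, or $T+1$ if there is none. Whether $t<\tau$ is known before the draw in round $t$, and $E_a$ is determined by the observations in the rounds $t<\tau$.

Let $K$ be the relative entropy of these observations under $Q$ with respect to $P$. Only plays of $a$ contribute to $K$. Each contributes at most $24\alpha^2$, because $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. By the chain rule,
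$$K\le24\alpha^2\,\mathbb E_Q\sum_{t<\tau}\mu_a^t\le24\alpha^2(p_aT+s)=\frac{24p_aR^2}T+1 .$$
Data processing gives $K\ge Q(E_a)\log(1/P(E_a))-\log2$. Therefore
$$P(E_a)\ge\frac1{4e^2}\exp(-48p_aR^2/T).$$

*Step 4: summation.* At most one action has $p_a>\frac12$, and its exponential term is the smallest of all. So (3) implies
$$\epsilon\ge\frac1{192e^2}\cdot\frac TR\sum_{a=1}^A\exp(-48p_aR^2/T)\ge\Phi(1500R).$$
Thus $1500R\ge R_\epsilon$.

For the last claim, let $z=k^2\delta T/\epsilon^2$ and $x=\frac13\log(1+z)$. Then $xe^{2x}\le e^{3x}-1=z$. Hence $\Phi(\sqrt{Tx/\delta})\ge k\sqrt{\delta T/x}\,e^{-x}\ge\epsilon$. $\square$

### A.3 The Leading Constant

In this subsection, implied constants may depend on $p$.

**Proof of Theorem 3.3(i).** Let $\tau\le T$ be the last round of Step 1 in Algorithm 2. It is a stopping time. For large $T$ we have $W^1=\epsilon<B$.

*The iterates are valid.* We have $\sum_ad_\nu(a)=0$ and $\sum_ad_\nu(a)^2/p_a=1$, so $|d_\nu(a)|/p_a\le\delta^{-1/2}$. If all $W_\nu^t$ are positive and $W^t<B$, then
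$$|\mu_a^t/p_a-1|\le\eta B\delta^{-1/2}=o(1),\qquad\eta|y_\nu^t|=O(\eta)=o(1).$$
By induction, for large $T$ we have $\mu^t\in\Delta_A$ throughout, all $W_\nu^t$ stay positive, and $W^{\tau+1}\le2B$.

Let $\mathbb E_t$ condition on the past and on $c^t$. For $t\le\tau$,
$$\mathbb E_ty_\nu^t=-\langle d_\nu,c^t\rangle,\qquad\mathbb E_t(y_\nu^t)^2\le\frac14\sum_a\frac{d_\nu(a)^2}{\mu_a^t}\le\frac{1+o(1)}4 . \tag{4}$$

*Safety.* By (4), $\mathbb E_t[W^{t+1}-W^t]=\langle p-\mu^t,c^t\rangle$. Hence
$$\mathbb E\sum_{t\le\tau}\langle\mu^t-p,c^t\rangle=\epsilon-\mathbb EW^{\tau+1}\le\epsilon-B\Pr(\tau<T). \tag{5}$$
Apply Theorem 3.1 conditionally on the first $\tau$ rounds. It shows that Step 2 adds at most $B\Pr(\tau<T)$ to $\mathcal R(p)$. So the algorithm is $\epsilon$-safe.

*Regret.* Since $|G|\le(n+1)^A$, we have $\log|G|=o(\ell)$. For each $\nu\in G$,
$$\sum_{t\le\tau}\log(1+\eta y_\nu^t)=\log\frac{W_\nu^{\tau+1}}{W_\nu^1}\le\log\frac{2B|G|}\epsilon\le(1+o(1))\ell .$$
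Use $\log(1+x)\ge x-(\frac12+|x|)x^2$ for $|x|\le\frac12$, take expectations and apply (4). This gives
$$\mathbb E\sum_{t\le\tau}\langle p-\nu,c^t\rangle\le(1+o(1))\,\sigma(\nu)\Big(\frac\ell\eta+\frac{\eta T}8\Big)=(1+o(1))\,\sigma(\nu)\sqrt{T\ell/2}. \tag{6}$$
The same bound holds trivially for $\nu=p$.

Every $\mu\in\Delta_A$ is a convex combination of points $\nu\in\Delta_A$ with $n\nu\in\mathbb Z^A$ and $\|\nu-\mu\|_\infty\le1/n$. Indeed, $n\mu-\lfloor n\mu\rfloor$ lies in a slice of the unit cube with integer coordinate sum, and such a slice has integral vertices. These points satisfy $\sigma(\nu)\le\sigma(\mu)+O(1/n)$.

Averaging (6) over them and adding (5) bounds the regret to $\mu$ in Step 1 by $\epsilon+(\sigma(\mu)+o(1))\sqrt{T\ell/2}$. By Theorem 3.1, Step 2 adds
$$O\Big(\sqrt{AT}+\sqrt{\delta^{-1}T\log(1+A^2\delta\ell^2)}\Big)=o(\sqrt{T\ell}).$$
Finally, $\epsilon=o(\sqrt T)$ by (1). $\square$

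**Proof of Theorem 3.3(ii).** We may assume $\mu\ne p$. Put $v_a=(\mu_a-p_a)/(\sigma(\mu)p_a)$. Then
$$\sum_ap_av_a^2=1,\qquad|v_a|\le\delta^{-1/2},\qquad\langle\mu-p,v\rangle=\sigma(\mu).$$
Fix $\beta\in(0,1)$ and let $\alpha=\beta\sqrt{\ell/(2T)}$. By (1), $\alpha\to0$ and $T^{-1/2}=o(\alpha)$. We compare two opponents with Bernoulli costs:

- Under $P$, the mean of $c_a^t$ is $\frac12+T^{-1/2}\operatorname{sgn}(\mu_a^t-p_a)$.
- Under $Q$, the costs are independent with means $\frac12-\alpha v_a$.

Let $S^t=\sum_{j\le t}\|\mu^j-p\|_1$ and $E=\{S^T\ge T/\ell\}$. Safety under $P$ says that $T^{-1/2}\mathbb E_PS^T\le\epsilon$. By Markov's inequality, $P(E)\le\ell e^{-\ell}$.

Let $\tau$ be the first $t$ with $S^t\ge T/\ell$, or $T+1$ if there is none. The observations in the rounds $t<\tau$ determine $E$. Let $Z$ be their log-likelihood ratio of $Q$ to $P$.

As $x,y\to0$, we have $\mathrm{kl}(\frac12+x,\frac12+y)=(2+o(1))(x-y)^2$. So under $Q$, the conditional means of the increments of $Z$ add up to at most
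$$2\alpha^2\sum_{t<\tau}\Big(\sum_a\mu_a^tv_a^2+o(1)\Big)\le2\alpha^2\Big(T+\frac T{\ell\delta}+o(T)\Big)=(\beta^2+o(1))\ell .$$
Each increment is $O(\alpha)$, so the martingale part of $Z$ has variance $O(\alpha^2T)=O(\ell)$. Since $\beta^2<\beta$, Chebyshev's inequality gives $Q(Z>\beta\ell)=o(1)$. Consequently
$$Q(E)\le Q(Z>\beta\ell)+e^{\beta\ell}P(E)=o(1).$$
It follows that $\mathbb E_QS^T\le T/\ell+2TQ(E)=o(T)$. Under $Q$, therefore,
$$\mathcal R(\mu)=\alpha\,\mathbb E_Q\sum_t\langle\mu-\mu^t,v\rangle\ge\alpha\big(\sigma(\mu)T-\delta^{-1/2}\mathbb E_QS^T\big)=(\beta\sigma(\mu)-o(1))\sqrt{T\ell/2}.$$

The costs under $Q$ do not depend on Alice's play, so some fixed sequence gives at least this regret. All estimates are uniform in $\mu$ and in the algorithm. Letting $\beta\to1$ sufficiently slowly completes the proof. $\square$

## B Deferred Proofs for Extensive-Form Games

### B.1 Upper Bound

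**Proof of Theorem 4.1.** Let $\kappa_h=\max_{\mu\in\mathcal T}\sum_{i\in I_h}\mu_i/p_i$. Taking $\mu=p$ shows that $\kappa_h\ge|I_h|$.

We claim that $\kappa_{h+1}\ge2\kappa_h$. Take a maximizer for step $h$, and let it choose at each infoset of step $h+1$ the action that is least likely under $p$. That action has conditional probability at most $\frac12$ under $p$, so its ratio $\mu_i/p_i$ is at least twice that of its parent. Every pair in $I_h$ has a child, which proves the claim. Thus $\kappa_h\le2^{h-H}\kappa$.

Put $\lambda=2\sqrt{\kappa L/T}\le1$ and $\gamma=2/(e^L-2)\le1/31$. Run Algorithm 1 with
$$q=p,\qquad\gamma_i=\gamma p_i,\qquad\lambda_i=2^{(h-H)/2}\lambda\quad(i\in I_h).$$
Then $L_i=L$ for all $i$. By the definition of $\kappa_h$ and by (2),
$$\sum_{i\in I_h}\frac{|\mu_i-p_i|}{p_i}\le2\kappa_h,\qquad\sum_{i\in I_h}|\mu_i-p_i|C_i\le2T,\qquad\sum_{i\in I_h}\gamma_iC_i\le\gamma T .$$
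Since $\sum_h2^{(h-H)/2}\le4$, Lemma 3.2 gives
$$\mathcal R(\mu)\le4\Big(\frac{8\kappa L}\lambda+2\lambda T+\gamma\lambda T\Big)=(32+8\gamma)\sqrt{\kappa TL}\le33\sqrt{\kappa TL}.$$

For $\mu=p$, only the term with $\gamma$ is present. With $z=\kappa T/\epsilon^2$, it equals $16\epsilon\sqrt{Lz}/(e^L-2)$. This is at most $\epsilon$, because
$$16\sqrt{Lz}\le8L+8z\le8\log64+16z\le62+64z=e^L-2 .\qquad\square$$

The same proof gives both bounds if play stops after a fixed number of rounds smaller than $T$.

### B.2 Lower Bound

**Proof of Theorem 4.2.**

*The game.* Let $\mu^\circ$ be a deterministic policy attaining $\kappa$, and let $J=\{i\in I_H:\mu_i^\circ=1\}$. The numbers $r_i=1/(\kappa p_i)$, $i\in J$, sum to one.

Choose the initial distribution and the transitions so that $\mu^\circ$ ends at $i$ with probability $r_i$. To do so, draw $i\sim r$ and use the successive conditional laws of the infosets on the path to $i$. All other transitions are arbitrary. Any $\mu\in\mathcal T$ then visits $i\in J$ with probability $r_i\mu_i$.

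Costs vanish before step $H$. At step $H$, Bob's action is a vector in $\{0,1\}^{I_H}$ that specifies the cost of each pair.

*The opponents.* Let $\alpha=\min\{\sqrt{\kappa/(40T)},\,1/5,\,1/(80\epsilon)\}$. For $v\in\{-1,1\}^J$, opponent $v$ draws Bernoulli costs. Their mean is $\frac12$ outside $J$, and at $i\in J$ it is
$$\tfrac12+\alpha\big(m_i^t-v_i+\tfrac12\mathbf 1\{\mu_i^t>p_i\}\big)\in[0,1].$$
Here $m_i^t$ is the posterior mean of $v_i$, under the uniform prior, given Alice's observations before round $t$. It is defined recursively as a function of those observations, so each $v$ gives a valid Bob. From now on, expectations include a uniformly random $v$.

*Alice gains nothing.* Given her observations, $m_i^t-v_i$ has mean zero. So her expected total cost is at least $T/2$, and safety gives
$$\frac\alpha2\,\mathbb E\sum_t\sum_{i\in J}r_i(\mu_i^t-p_i)_+\le\epsilon .$$
Since $r_ip_i=1/\kappa$, the expected number of visits to any $i\in J$ is at most $T/\kappa+2\epsilon/\alpha$.

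*Alice learns little.* The likelihood factorizes over the coordinates of $v$. Hence the martingale $m_i^t$, which starts at $0$, changes only at visits to $i$.

At such a visit, the observed cost $u\in\{0,1\}$ has conditional mean $\bar u\in[\frac12,\frac35]$. Its conditional covariance with $v_i$ is $-\alpha(1-(m_i^t)^2)$. Since $u$ is binary,
$$m_i^{t+1}-m_i^t=-\alpha\big(1-(m_i^t)^2\big)\frac{u-\bar u}{\bar u(1-\bar u)} .$$
This increment has conditional second moment at most $5\alpha^2$. So for all $t$,
$$\mathbb E(m_i^t)^2\le5\alpha^2T/\kappa+10\alpha\epsilon\le\tfrac14 .$$

*A fixed strategy gains.* Let $\mu^v$ follow $\mu^\circ$, except that it takes another action at step $H$ in place of each $i\in J$ with $v_i=-1$. Each infoset contains at most one pair of $J$, so this other action has mean cost $\frac12$. The expected cost of $\mu^v$ in round $t$ is thus at most
$$\frac12+\alpha\sum_{i\in J}r_i\,\mathbb E\Big[\frac{1+m_i^t}2\Big(m_i^t-\frac12\Big)\Big]=\frac12+\alpha\sum_{i\in J}r_i\Big(\frac{\mathbb E(m_i^t)^2}2-\frac14\Big)\le\frac12-\frac\alpha8 .$$
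Hence, for some $v$, the regret to $\mu^v$ against opponent $v$ is at least $\alpha T/8$. $\square$

### B.3 The Leading Constant

**Proof of Theorem 4.3.** Put $\sigma^2=\delta^{-1}-1$.

*Upper bound.* Run Algorithm 2 with $G$ the set of vertices of $\mathcal T$ and $d_\nu=(\nu-p)/\sigma$. If round $t$ ends at $i\in I_H$ with cost $u$, set $y_\nu^t=(\frac12-u)d_\nu(i)/\mu_i^t$. In Step 2, use the algorithm of Theorem 4.1, tuned for budget $B$ and horizon $T$.

Since $\eta B\to0$, each $\mu^t$ in Step 1 is a convex combination of $p$ and the vertices, and $\mu_i^t=(1+o(1))p_i$. By (2), $\sum_{i\in I_H}r_i^td_\nu(i)=0$. Hence $\mathbb E_ty_\nu^t=-\langle d_\nu,c^t\rangle$, where $\mathbb E_t$ conditions on the past and on Bob's current policy. Again by (2),
$$\sum_{i\in I_H}r_i^t\frac{(\nu_i-p_i)^2}{p_i}=\sum_{i\in I_H}r_i^t\frac{\nu_i^2}{p_i}-1\le\sigma^2 .$$
So $\mathbb E_t(y_\nu^t)^2\le(1+o(1))/4$.

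These are the two estimates in (4), and $|G|$ does not depend on $T$. Safety, (5) and (6) therefore follow as in Appendix A.3, with $\sigma$ in place of $\sigma(\nu)$. Step 2 adds regret $O(\sqrt{\kappa T\log(64+64\kappa\ell^2)})=o(\sqrt{T\ell})$. The regret is maximized at a vertex, so it is at most $(\sigma+o(1))\sqrt{T\ell/2}$.

*Lower bound.* The coordinates of $p$ do not increase along paths, so $p_i=\delta$ for some $i\in I_H$. Choose a deterministic initial infoset and deterministic transitions under which $i$ is reachable. Let Bob set the final costs as in Appendix B.2.

The reachable pairs in $I_H$ are then the actions of a bandit problem. The strategies in $\mathcal T$ restrict to exactly the distributions on these pairs, and $p$ restricts to a full-support comparator that gives $i$ probability $\delta$. Theorem 3.3(ii) with $\mu=e_i$ gives regret at least $(\sigma-o(1))\sqrt{T\ell/2}$. $\square$
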